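# Thermodynamic limit and linear statistics of the Moore–Read and Read–Rezayi states from their monomial expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared modulus of a Laughlin wave function is the Boltzmann factor of the two-dimensional one-component plasma (2dOCP). The non-Abelian Moore–Read and Read–Rezayi wave functions are instead sums of exponentially many complex terms, and their behaviour as a screening plasma has been a working hypothesis. We prove its basic thermodynamic consequences for every ground state in this family. For regular rotationally symmetric weights, the logarithm of the norm has the plasma expansion up to and including order $N$, with a power-saving error. Its bulk constant does not depend on the weight, and the coefficient of its entropy term is fixed by the shift. Smooth linear statistics on the sphere, and smooth radial linear statistics in the soft disk, are asymptotically Gaussian with the Coulomb gas variance. In the disk we also obtain the $O(1)$ correction to the mean. No spectral gap or decay of correlations is assumed.

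*Key words:* fractional quantum Hall states; one-component plasma; Jack polynomials; linear statistics.

## 1 Introduction

Fix integers $k\ge1$ and $q\ge0$. For a list of variables $Z$ write $\Delta(Z)=\prod_{i<j}(z_j-z_i)$. The Read–Rezayi polynomial [RR99] in $N=kn$ variables is, in the form given in [CGT01],

$$
\Psi_n(Z)=\Delta(Z)^q\sum_{\substack{Z=Z_1\sqcup\dots\sqcup Z_k\\ |Z_\alpha|=n}}\ \prod_{\alpha=1}^k\Delta(Z_\alpha)^2 . \tag{1.1}
$$

We refer to $\alpha$ as a colour, and set

$$
\ell=kq+2,\quad \nu=\frac k\ell,\quad \mathcal S=q+2,\quad a=\frac{\nu(\mathcal S-1)}2,\quad B=\frac N\nu,\quad M=B-\mathcal S .
$$

Here $\nu$ is the filling fraction, $\mathcal S$ is the shift, and $M$ is the degree in each variable.

For $k=1$ we have $|\Psi_n|^2=|\Delta|^\Gamma$ with $\Gamma=2q+4$, which is the 2dOCP at $\Gamma=4,6,8,\dots$. For $k=2$, (1.1) is proportional to the Moore–Read state $\mathrm{Pf}[1/(z_i-z_j)]\,\Delta^{q+1}$ [MR91]. For $q=0$ and $q=1$ it is proportional to a symmetric and an antisymmetric Jack polynomial respectively [FJMM02, BH08, BR09].

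When $k=1$, Coulomb gas methods give the thermodynamic limit [SM76], the free energy to order $N$, and Gaussian fluctuations [LS17, LS18, BBNY19, AS21]. When $k\ge2$ there is no pair potential to which these methods apply. The physical theory of these states then assumes that an associated plasma or field theory screens [Re09, BGN11, DRR12], and expansions of the norm have been derived formally on that basis [CLW15, DK19]. A spectral gap has recently been proved for $(k,q)=(2,0)$ and announced for $(2,1)$ [ST26]. Our aim is to establish the free energy expansion and the fluctuation formulas for all $k$ and $q$. We know of no earlier proof of the theorems below for $k\ge2$.

The starting point is the work of Téllez and Forrester [TF12] on the case $k=1$. They expand the wave function in monomials, and observe that the Gaussian fluctuation formula of [Fo99] would follow if the dominant partitions had uniformly distributed parts. They also note that homogeneity of the sphere imposes exact relations on the coefficients. Neither observation needs a pair potential.

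We list the parts of a partition in increasing order, $0\le\mu_1\le\dots\le\mu_N\le M$. Let $m_j$ be the frequency of $j$ in $\mu$, and let $c_\mu$ be the coefficient of $z_1^{\mu_1}\cdots z_N^{\mu_N}$ in $\Psi_n$. For a real sequence $u$, put

$$
\mathcal Z_n[u]=\sum_\mu\frac{c_\mu^2}{\prod_j m_j!}\prod_{i=1}^Ne^{u(\mu_i)} . \tag{1.2}
$$

If $e^{u(j)}=\int|z|^{2j}d\varsigma(z)$ with $\varsigma$ rotation invariant, then $\mathcal Z_n[u]=\frac1{N!}\int|\Psi_n|^2d\varsigma^{\otimes N}$. The normalised terms of (1.2) define a random partition, which we compare with the root partition

$$
\kappa_i=q(i-1)+2\lfloor (i-1)/k\rfloor .
$$

For $1\le j\le M-1$, let $w_j=u(j+1)-2u(j)+u(j-1)$ and $d_j=\min(j,M-j)$. We call $u$ *regular*, with constant $K$, if

$$
\frac1{KM}\le w_j\le\frac K{d_j}, \tag{1.3}
$$

$$
\Big|\log\frac{w_i}{w_j}\Big|\le K\,\frac{|i-j|+\sqrt M}{\min(d_i,d_j)} . \tag{1.4}
$$

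The soft disk, the sphere, and cylinders of fixed aspect ratio are regular with $K$ independent of $N$. Throughout, $\gamma=1/6000$, a value we have not tried to optimise.

**Theorem 1.** *There is a real constant $b=b(k,q)$ such that, as $n\to\infty$ and uniformly over regular $u$ with a given constant $K$,*

$$
\log\mathcal Z_n[u]=\sum_{i=1}^Nu(\kappa_i)+\sum_{j=1}^{M-1}\big(b-a\log w_j\big)+O(N^{1-\gamma}).
$$

In position space this becomes the free energy of a plasma.

**Theorem 2.** *There is a real constant $b_1=b_1(k,q)$ with the following property. Let $Q\in C^\infty(\mathbb C)$ be radial, with $\nabla^2Q>0$ and $\int\nabla^2Q>4\pi$. Let $\varrho$ be the restriction of $\nabla^2Q/4\pi$ to the centred disk on which it has mass one, and put $\mathcal I=\int Q\varrho-\iint\log|z-z'|\,\varrho(z)\varrho(z')$. Then*

$$
\log\frac1{N!}\int|\Psi_n|^2\prod_ie^{-BQ(z_i)}d^2z_i=-\frac{N^2}{\nu}\mathcal I+\Big(\frac{\mathcal S}2-1\Big)N\int\varrho\log(N\varrho)+b_1N+O(N^{1-\gamma}).
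$$

*On the sphere, with the same $b_1$,*

$$
\log\frac1{N!}\int|\Psi_n|^2\prod_i\frac{d^2z_i}{(1+|z_i|^2)^{M+2}}=-\frac{N^2}{2\nu}+\Big(\frac{\mathcal S}2-1\Big)N\log\frac N\pi+b_1N+O(N^{1-\gamma}).
$$

The next result proves the uniformity hypothesis of [TF12] for all $k$. It also identifies the first correction, which is deterministic.

**Theorem 3.** *Let $u$ be regular and $F\in C^3[0,1]$ real. Put*

$$
X_F=\sum_iF(\kappa_i/M)-\sum_iF(\mu_i/M),\qquad x_F=\frac a{M^2}\sum_{j=1}^{M-1}\frac{F''(j/M)}{w_j}.
$$

*Then for large $N$,*

$$
\log\big\langle\exp\big(N^{1-\gamma/2}|X_F-x_F|\big)\big\rangle\le CN^{1-\gamma},
$$

*where $C$ depends only on $k,q,K$ and a bound for $\|F\|_{C^3}$. In particular $X_F-x_F=O(N^{-\gamma/2})$ in $L^2$.*

**Theorem 4.** *The following limits hold in distribution as $n\to\infty$, with convergence of the mean and the variance.*

*(i) Let the particles have density proportional to $|\Psi_n|^2\prod_ie^{-B|z_i|^2}$ (the soft disk). Let $G\in C^\infty[0,\infty)$ be real, with derivatives of at most polynomial growth. Then*

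$$
\sum_iG(|z_i|^2)-N\int_0^1G(y)\,dy\ \longrightarrow\ \mathcal N\Big(\nu\big(1-\tfrac{\mathcal S}2\big)G'(1),\ \ \nu\int_0^1yG'(y)^2dy\Big).
$$

*(ii) Let the particles have the sphere density of Theorem 2, and view them as points $x_i$ of the unit sphere. For every real $g\in C^\infty(S^2)$, with average $\bar g$,*

$$
\sum_ig(x_i)-N\bar g\ \longrightarrow\ \mathcal N\Big(0,\ \frac\nu{4\pi}\int_{S^2}|\nabla g|^2\Big).
$$

For $k=1$ and $g(r)=G(r^2)$, the mean in (i) is the correction $\Gamma^{-1}(1-\Gamma/4)g'(1)$ found in [TF12]. Part (ii) says that the electric potential of the density fluctuations tends to a Gaussian free field.

Section 2 collects exact properties of the expansion, including superadditivity of the free energy. The main work is the reverse inequality. In Section 3 we show that any state passing across a cut can be absorbed by a thin layer of additional particles. This plays the role of the screening construction for Coulomb gases [LS17, AS21], but it is carried out on amplitudes. In Section 4 we deduce that the free energy is local, and use the sphere to determine its form. Section 5 treats linear statistics. Two Laplace estimates are given in the Appendix.

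## 2 Preliminary material

Constants $C,c>0$ depend only on $k$ and $q$, and on $K$, the potential or the test function when these are present.

### 2.1 Dominance and the product rule

Multiply $i$ of the variables by $t$. If $i_\alpha$ of them have colour $\alpha$, the corresponding term of (1.1) vanishes at $t=0$ to order $qi(i-1)/2+\sum_\alpha i_\alpha(i_\alpha-1)$. This is smallest when the $i_\alpha$ are as equal as possible, and it then equals $\kappa_1+\dots+\kappa_i$. Hence $c_\mu\ne0$ implies the dominance condition

$$
h_\mu(i):=\sum_{i'\le i}(\mu_{i'}-\kappa_{i'})\ge0,\qquad h_\mu(N)=0 . \tag{2.1}
$$

Let $n=n_1+n_2$, and let $Z$ and $Z'$ consist of $kn_1$ and $kn_2$ variables. The same count gives the product rule [BR09, TERB11]: the part of $\Psi_n(Z,Z')$ of lowest degree in $Z$ is

$$
\Psi_{n_1}(Z)\,\Psi_{n_2}(Z')\prod_{z'\in Z'}z'^{\,\ell n_1}. \tag{2.2}
$$

Define

$$
D_\mu(j)=\sum_i(j-\kappa_i)_+-\sum_i(j-\mu_i)_+ .
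$$

Since $\sum_i(j-\mu_i)_+=\max_{i\ge0}(ij-\mu_1-\dots-\mu_i)$, (2.1) gives $D_\mu\ge0$. On $\{0,\dots,M\}$ the function $u(x)-\sum_jw_j(j-x)_+$ is affine. Therefore

$$
\sum_iu(\kappa_i)-\sum_iu(\mu_i)=\sum_jw_jD_\mu(j). \tag{2.3}
$$

Summation by parts gives $\sum_i(\kappa_i-\mu_i)t_i=\sum_{i<N}h_\mu(i)(t_{i+1}-t_i)$. Apply this with $t=\kappa+\mu$ and with $t=\mu$, and use (2.3) for $u(x)=x^2$. As $\kappa_{kn_1+1}-\kappa_{kn_1}\ge2$, we obtain

$$
\sum_{n_1=1}^{n-1}h_\mu(kn_1)\le\sum_jD_\mu(j),\qquad \sum_i(\mu_i-\kappa_i)^2\le2\sum_jD_\mu(j). \tag{2.4}
$$

The quantity to be estimated is

$$
\Phi_n[u]:=\log\mathcal Z_n[u]-\sum_iu(\kappa_i)=\log\sum_\mu\frac{c_\mu^2}{\prod_jm_j!}\,e^{-\sum_jw_jD_\mu(j)} .
$$

It depends only on $w$, so we also write it as $\Phi_n(w)$. It is non-increasing in each $w_j$, and Jensen's inequality gives

$$
\Phi_n(w')\ge\Phi_n(w)-\sum_j(w_j'-w_j)\langle D(j)\rangle_w . \tag{2.5}
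$$

Since $\prod_iz_i^M\,\Psi_n(1/Z)=\pm\Psi_n(Z)$ and $\kappa_{N+1-i}=M-\kappa_i$, it is unchanged when $u$ is replaced by $u(M-\cdot)$.

For an interval $I=[n_1,n_2]$ with integer ends, put $|I|=n_2-n_1$ and $\Phi_I[u]=\Phi_{|I|}[u(\ell n_1+\cdot)]$. Keep only the partitions with $h_\mu(kn_1)=0$ and use (2.2). This gives

$$
\Phi_{[0,n]}\ge\Phi_{[0,n_1]}+\Phi_{[n_1,n]} . \tag{2.6}
$$

For Laughlin states on a cylinder this inequality appears in [JLS09].

From $\Psi_1=k!\,\Delta^q$ and (2.6) we get $\Phi_n\ge0$. On the unit torus, Hadamard's inequality gives $|\Psi_n|\le(2N)^{CN}$. Together with (2.5) at $w'=0$, this shows that for $w\ge0$,

$$
0\le\Phi_n(w)\le Cn\log 2n,\qquad \sum_jw_j\langle D(j)\rangle_w\le Cn\log2n . \tag{2.7}
$$

### 2.2 An exact relation on the sphere

On the sphere $e^{u(j)}=\pi\,j!(M-j)!/(M+1)!$, so

$$
w_j=\log\Big(1+\frac1j\Big)+\log\Big(1+\frac1{M-j}\Big). \tag{2.8}
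$$

Each term of (1.1) is a product of differences, of degree $M$ in every variable. Hence $\Psi_n$ is $SU(2)$ invariant and the one-body density is constant. As in [TF12, §3.2], this is a polynomial identity:

$$
\sum_j\langle m_j\rangle e^{-u(j)}|z|^{2j}=\frac N\pi(1+|z|^2)^M .
$$

Comparing coefficients gives $\langle m_j\rangle=N/(M+1)$.

Direct summation shows that $\sum_i(j-\kappa_i)_+=\frac\nu2(j^2+\mathcal Sj)$ when $\ell$ divides $j$. The same formula holds up to $O(1)$ for all $0\le j\le M$, because both sides have bounded second differences. Since $N=\nu(M+\mathcal S)$, we conclude that

$$
\langle D(j)\rangle_{\rm sphere}=a\,\frac{j(M-j)}M+O(1). \tag{2.9}
$$

### 2.3 Currents and parafermions

Take oscillators $\phi_j^\alpha$, for $j\ne0$ and $1\le\alpha\le k$, with

$$
[\phi_i^\alpha,\phi_j^\beta]=2i\,\delta_{\alpha\beta}\delta_{i+j,0},\qquad(\phi_j^\alpha)^*=\phi_{-j}^\alpha .
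$$

They act on the Fock space built on orthonormal vectors $|\mathbf d\rangle$, $\mathbf d\in\mathbb Z^k$, which are annihilated by the $\phi_j^\alpha$ with $j>0$. The *level* of $|\mathbf d\rangle$ is $\mathbf d\cdot\mathbf d$, and $\phi^\alpha_{-j}$ raises the level by $j$.

For $\lambda\in\mathbb R^k$ put $E_\pm^\lambda(z)=\exp\big(\mp\sum_{j\ge1}\lambda\cdot\phi_{\pm j}\,z^{\mp j}/j\big)$. Then

$$
E_+^\lambda(y)E_-^{\lambda'}(z)=(1-z/y)^{2\lambda\cdot\lambda'}E_-^{\lambda'}(z)E_+^\lambda(y). \tag{2.10}
$$

Let $\epsilon_\alpha$ be the unit vectors, $\mathbf 1=\sum_\alpha\epsilon_\alpha$ and $\bar\epsilon_\alpha=\epsilon_\alpha-\mathbf 1/k$. Let $\tau_\alpha^\pm(z)$ commute with the oscillators and send $|\mathbf d\rangle$ to $z^{\pm2d_\alpha}|\mathbf d\pm\epsilon_\alpha\rangle$. Define

$$
J^\pm(z)=\sum_\alpha E_-^{\pm\epsilon_\alpha}(z)E_+^{\pm\epsilon_\alpha}(z)\tau^\pm_\alpha(z)=\sum_jJ_j^\pm z^{-j-1}.
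$$

Define $\psi^\pm(z)=\sum_j\psi_j^\pm z^{-j-1}$ in the same way, with $\bar\epsilon_\alpha$ in place of $\epsilon_\alpha$ in the two exponentials. Put $J^0_j=\mathbf 1\cdot\phi_j$ for $j\neq0$, and $J^0_0=2\,\mathbf 1\cdot\mathbf d$. Each mode with index $j$ lowers the level by $j$.

We use two standard facts.

1. By the Frenkel–Kac construction [FK80], the $J$'s represent $\widehat{\mathfrak{sl}}_2$ with central element $k$. In particular $(J_j^+)^*=J_{-j}^-$ and $[J_i^+,J_j^-]=J^0_{i+j}+ki\,\delta_{i+j,0}$.

2. Let $V$ be the submodule generated by $|0\rangle$. It is spanned by products of negative modes applied to $|0\rangle$. On $V$ the level operator $L$ is given by Sugawara's formula [Ka90, §12.8]:

$$
(k+2)L=\tfrac14(J_0^0)^2+\tfrac12(J_0^+J_0^-+J_0^-J_0^+)+\sum_{j\ge1}\big(\tfrac12J^0_{-j}J^0_j+J^+_{-j}J^-_j+J^-_{-j}J^+_j\big). \tag{2.11}
$$

The $\psi^\pm$ are the parafermions of [LP85, ZF85]. They commute with the $J^0_j$ for $j\neq0$, and

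$$
J^\pm(z)=E_-^{\pm\mathbf 1/k}(z)\,\psi^\pm(z)\,E_+^{\pm\mathbf 1/k}(z). \tag{2.12}
$$

Hence their modes preserve $V_0=\{v\in V:\ J^0_jv=0\text{ for all }j\ge1\}$.

For a list $Z$ of $kn$ variables define

$$
\Omega(Z)=\Delta(Z)^q\sum_{Z=Z_1\sqcup\dots\sqcup Z_k}\ \prod_\alpha\Big(\Delta(Z_\alpha)^2\prod_{z\in Z_\alpha}E_-^{\bar\epsilon_\alpha}(z)\Big)|\mathbf d\rangle,\qquad d_\alpha=|Z_\alpha|-n .
$$

The sum is now over all colourings. Let $\Omega_h(Z)$ be the component of level $h$. It is homogeneous in $Z$ of degree $\kappa_1+\dots+\kappa_{kn}+h$, and it is annihilated by $J_0^0$.

We claim that $\Omega_h(Z)\in V_0$. Let $\mathsf t$ be the translation $\mathbf d\mapsto\mathbf d-\mathbf 1$. It maps $V$ into $V$, because $\mathsf tJ_j^\pm\mathsf t^{-1}=J^\pm_{j\pm2}$ and $\mathsf t|0\rangle=(J^-_{-1})^k|0\rangle/k!$. By (2.10),

$$
\Omega(Z)=\Delta(Z)^q\prod_{z\in Z}E_-^{-\mathbf 1/k}(z)\ \mathsf t^n\prod_{z\in Z}J^+(z)\,|0\rangle ,
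$$

so $\Omega_h(Z)\in V$. It is annihilated by the $J^0_j$, $j\ge1$, since $\mathbf 1\cdot\bar\epsilon_\alpha=0$.

Write $p_j(Z)=\sum_{z\in Z}z^j$, and define $U_h$ and $\mathcal A_h$ by

$$
\sum_hU_h(Z)s^h=\exp\Big(\frac1\nu\sum_{j\ge1}\frac{s^j}j|p_j(Z)|^2\Big),\qquad \mathcal A_h(Z)=\sum_{h_1+h_2=h}U_{h_1}(Z)\,\|\Omega_{h_2}(Z)\|^2 . \tag{2.13}
$$

Thus $\mathcal A_h(Z)$ is the squared norm of the edge state of level $h$ created by $Z$. The factor $U$ is its charged part and $\Omega$ its neutral part.

Let $\Theta$ be the unitary map that reverses the signs of $\mathbf d$ and of all oscillators. For $Z,Z'$ as in (2.2), equations (1.1) and (2.10) give the power series identity

$$
\prod_{z'}z'^{\,M}\ \Psi_n(Z,1/Z')=\pm\prod_{z,z'}(1-zz')^{1/\nu}\ \big\langle\Theta\,\Omega(\overline{Z'}),\Omega(Z)\big\rangle ,
$$

because $q+2\delta_{\alpha\beta}=1/\nu+2\bar\epsilon_\alpha\cdot\bar\epsilon_\beta$. This is the factorisation underlying the matrix product descriptions in [DRR12, ZM12].

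Let $\Psi_n^{(h)}$ be the part of $\Psi_n$ of degree $\kappa_1+\dots+\kappa_{kn_1}+h$ in its first $kn_1$ variables. Expand

$$
\prod(1-zz')^{1/\nu}=\exp\Big(-\nu^{-1}\sum_jp_j(Z)p_j(Z')/j\Big)
$$

in products of power sums. The Cauchy–Schwarz inequality then gives

$$
\prod_{z'}|z'|^{2M}\ \big|\Psi_n^{(h)}(Z,1/Z')\big|^2\le\mathcal A_h(Z)\,\mathcal A_h(Z'). \tag{2.14}
$$

## 3 Absorption of an edge state

### 3.1 The neutral part

A neutral state of level $H$ can be reduced to the vacuum with only $O(\sqrt H)$ parafermion modes.

**Lemma 5.** *Let $v\in V_0$ be nonzero, of level $h\le H$, with $J_0^0v=0$. There are $r\le C\sqrt H$, signs $s_1,\dots,s_r$ with sum $0$, and positive integers $j_1,\dots,j_r$ with sum $h$, such that*

$$
\big|\langle0|\psi^{s_r}_{j_r}\cdots\psi^{s_1}_{j_1}v\rangle\big|\ge(2+H)^{-Cr}\|v\| .
$$

*Proof.* Let $v\in V_0$ be a unit vector of level $h\ge1$, with $J_0^0v=2dv$. We show that for some sign and some $j\ge c\sqrt h$,

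$$
\|\psi_j^\pm v\|\ge ch^{-3}. \tag{3.1}
$$

Put $\beta_i^\pm=\|\psi_i^\pm v\|^2$, which vanishes for $i>h$, and put $x_j^\pm=\|J_j^\pm v\|^2$. Define $C_l$ by $\sum_lC_ls^l=(1-s)^{-2/k}$. Then $C_l\le l+1$ and $C_l\asymp(l+1)^{2/k-1}$. From (2.12), the commutation relation, and (2.11) we have, respectively,

$$
x_j^\pm=\sum_{i\ge j}C_{i-j}\beta_i^\pm,\qquad x_{-j}^\mp=x_j^\pm\pm2d+kj,\qquad (k+2)h\le d^2+\sum_{j\ge0}(x_j^++x_j^-).
$$

Let $h$ be large and $j_0=\lceil c_0\sqrt h\,\rceil$. Suppose that $\beta_i^\pm\le h^{-5}$ for both signs and all $i\ge j_0$.

The terms with $i\ge j_0$ then contribute at most $1$ to $\sum_{j\ge0}x_j^\pm$. In particular $x_{j_0}^\pm\le1$. The second relation now gives $2|d|\le kj_0+1$ and $x^\pm_{-j_0}\le2kj_0+2$.

For $0\le i<j_0$ we have $\sum_{l\le i}C_l\le Cj_0\,C_{i+j_0}$. Therefore

$$
\sum_{j\ge0}x_j^\pm\le1+Cj_0\,x_{-j_0}^\pm\le Cj_0^2 .
$$

The third relation gives $h\le Cj_0^2$, which is false when $c_0$ is small. This proves (3.1) for large $h$.

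For each of the finitely many remaining levels, a vector annihilated by all $\psi_j^\pm$ with $j\ge1$ is annihilated by all positive modes of the currents. It is then orthogonal to every vector of $V$ of positive level, and so it is zero. Compactness gives (3.1), after decreasing $c$.

Each application of (3.1) lowers the square root of the level by at least $c/2$. After $r\le C\sqrt H$ steps we reach level zero, which is spanned by $|0\rangle$. The signs sum to zero because $J_0^0$ vanishes on both the first and the last vector. ∎

### 3.2 Screening the charge

Write $[\xi^{\mathbf b}]\Psi_{n+n'}(Z,\xi)$ for the coefficient of a monomial in the last $kn'$ variables. The following estimate is pointwise in $Z$ and involves no weight.

**Proposition 6.** *There is a constant $C_0$ with the following property. Let $n,n',H\ge1$ and $T\ge2$ be integers, put $\mathcal L=\log k(n+n')$, and suppose that $n'\ge C_0T^3\sqrt H\,\mathcal L^2$. Then for every $h\le H$ and every list $Z$ of $kn$ points of the closed unit disk,*

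$$
\mathcal A_h(Z)\le e^{C(H/T+n')\mathcal L}\ \max_{\mathbf b}\big|[\xi^{\mathbf b}]\Psi_{n+n'}(Z,\xi)\big|^2 .
$$

*Proof.* Call a factor *negligible* if its logarithm is $O((H/T+n')\mathcal L)$. It is enough to bound one nonzero term $U_{h_1}\|\Omega_{h_2}\|^2$ of (2.13). Put $\eta=T^{-2}$ and $\rho_t=e^{t\eta}$ for $1\le t\le T+1$. Note that $\log\rho_t\le2/T$.

*Step 1: insert the parafermions.* Apply Lemma 5 to $\Omega_{h_2}(Z)$. If $h_2=0$, which is always so for $k=1$, then $r=0$. Set

$$
\mathcal G(y)=\langle0|\psi^{s_r}(y_r)\cdots\psi^{s_1}(y_1)\,\Omega(Z)\rangle .
$$

By (2.10), this is the Laurent expansion in the region $1<|y_1|<\dots<|y_r|$ of

$$
\Delta(Z)^q\sum\prod_\alpha\Delta(Z_\alpha)^2\prod_{i=1}^r\Big[y_i^{2s_i\epsilon_{\alpha_i}\cdot\mathbf d^{(i)}}\prod_{i'<i}\Big(1-\frac{y_{i'}}{y_i}\Big)^{2s_is_{i'}\bar\epsilon_{\alpha_i}\cdot\bar\epsilon_{\alpha_{i'}}}\prod_\alpha\prod_{z\in Z_\alpha}\Big(1-\frac z{y_i}\Big)^{2s_i\bar\epsilon_{\alpha_i}\cdot\bar\epsilon_\alpha}\Big]. \tag{3.2}
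$$

Here $\mathbf d^{(i)}=\mathbf d+\sum_{i'<i}s_{i'}\epsilon_{\alpha_{i'}}$. The sum is over colourings of $Z$ and colours $\alpha_1,\dots,\alpha_r$ such that $\mathbf d^{(r+1)}=0$.

Divide $y_1,\dots,y_r$ into consecutive, possibly empty, groups $Y_1,\dots,Y_T$ of size at most $\lceil r/T\rceil$. Prescribe increasing moduli for the $y_i$, with those of $Y_t$ in $(\rho_t,\rho_te^{\eta/2}]$, and with logarithms at least $\eta/2r$ apart.

The matrix element in Lemma 5 is the coefficient of $\prod_iy_i^{-j_i-1}$ in $\mathcal G$. By Cauchy's estimate, the arguments of the $y_i$ can be chosen so that

$$
\|\Omega_{h_2}(Z)\|\le(\text{negligible})\cdot|\mathcal G(y)| . \tag{3.3}
$$

*Step 2: realise the insertions as particles.* Give $y_i$ multiplicity $1$ if $s_i=+1$, and multiplicity $k-1$ if $s_i=-1$. On each circle $|x|=\rho_t$, $1\le t\le T+1$, place a set $X_t$ of $\tilde n_t$ points of multiplicity $k$. Choose the numbers so that $\tilde n_t\ge n'/4T$ and $\sum_t\tilde n_t+r/2=n'$. The new points then have total multiplicity $kn'$.

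Order the points as $Z,X_1,Y_1,X_2,\dots,Y_T,X_{T+1}$. Let $m_\xi$ be the multiplicity of a point $\xi$, and $i_\xi$ the total multiplicity of the points before it. Define

$$
\Psi^{\rm red}=\sum_{(S_\xi)}\ \prod_{\xi'\prec\xi}(\xi-\xi')^{qm_\xi m_{\xi'}+2|S_\xi\cap S_{\xi'}|}.
$$

The sum is over sets of colours $S_\xi$ with $|S_\xi|=m_\xi$, such that each colour is used $n+n'$ times.

We first bound $\Psi^{\rm red}$ from above. For each new point $\xi$, of multiplicity $m$, substitute $\xi(1+\zeta_\xi),\dots,\xi(1+m\zeta_\xi)$ for $m$ of the variables of $\Psi_{n+n'}$. Then extract the coefficient of $\zeta_\xi^{qm(m-1)/2}$. Coincident variables in (1.1) must have different colours, so the result is $\Psi^{\rm red}$ times a number of modulus at least one.

This operation sends a monomial in the new variables to $\prod_\xi\xi^{b(\xi)}$ times a number of modulus at most $e^{Cn'\mathcal L}$. Here $b(\xi)$ is the total exponent of the variables assigned to $\xi$. There are at most $e^{Cn'\mathcal L}$ monomials.

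Put $\kappa(\xi)=\kappa_{i_\xi+1}+\dots+\kappa_{i_\xi+m_\xi}$. By (2.1), the sum of $b(\xi)-\kappa(\xi)$ over any final segment of the new points is at most zero. The numbers $\log|\xi|$ are nonnegative and non-decreasing, so $\prod|\xi|^{b(\xi)}\le\prod|\xi|^{\kappa(\xi)}$. Hence

$$
|\Psi^{\rm red}|\prod_{\xi\ \rm new}|\xi|^{-\kappa(\xi)}\le(\text{negligible})\cdot\max_{\mathbf b}\big|[\xi^{\mathbf b}]\Psi_{n+n'}(Z,\xi)\big| . \tag{3.4}
$$

Next we factorise $\Psi^{\rm red}$. Put $\bar S=\sum_{\alpha\in S}\bar\epsilon_\alpha$. The exponent of a pair of points equals

$$
m_\xi m_{\xi'}/\nu+2\bar S_\xi\cdot\bar S_{\xi'} .
$$

For a point of $X_t$ we have $\bar S=0$. For $y_i$, the set $S$ is $\{\alpha_i\}$ or its complement according to the sign $s_i$, so $\bar S=s_i\bar\epsilon_{\alpha_i}$. The condition on the colours becomes $\mathbf d^{(r+1)}=0$.

For each new point $\xi$, write $\xi-\xi'=\xi(1-\xi'/\xi)$. Comparing with (3.2) term by term gives

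$$
|\Psi^{\rm red}|=|\mathcal G(y)|\ e^{\Sigma/\nu}\prod_{\xi\ \rm new}|\xi|^{e(\xi)},\qquad \Sigma=\sum_{\xi\ \rm new}\ \sum_{\xi'\prec\xi}m_\xi m_{\xi'}\log\Big|1-\frac{\xi'}\xi\Big| . \tag{3.5}
$$

Here $e(\xi)=m_\xi i_\xi/\nu$ for points of the $X_t$. For $\xi=y_i$ there is an additional term $-\frac2ks_i\sum_{i'<i}s_{i'}$.

Since $\kappa(\xi)=m_\xi i_\xi/\nu+O(1)$, the product $\prod|\xi|^{e(\xi)-\kappa(\xi)}$ has logarithm $O((r^2+n')/T)$ and is negligible. By (3.3)–(3.5), it remains to choose the $X_t$ so that

$$
2\Sigma/\nu\ge\log U_{h_1}(Z)-CH\mathcal L/T . \tag{3.6}
$$

*Step 3: choose the screening charges.* Put

$$
\mathcal E=\frac1\nu\sum_{j\ge1}\frac{|p_j(Z)|^2}{j\rho_1^{2j}},\qquad P=\sum_{j\ge1}\frac{|p_j(Z)|}{\rho_1^j}.
$$

By (2.13), $U_{h_1}\le e^{2\eta H}s^{-H}e^{s\mathcal E}$ for $0<s\le1$. Take $s=1$ or, when $\mathcal E>H$, $s=\sqrt{H/\mathcal E}$. This gives

$$
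\log U_{h_1}\le2\eta H+\min\big(\mathcal E,\,2\sqrt{H\mathcal E}\big). \tag{3.7}
$$

To bound $P$, use Cauchy–Schwarz for $j\le C\mathcal L/\eta$ and $|p_j|\le kn$ for larger $j$. This gives

$$
P\le C\eta^{-1}\mathcal L(\sqrt{\mathcal E}+1).
$$

Let $\theta=\min\big(1,C_1\mathcal L\sqrt{H/\mathcal E}\big)$, where $C_1$ will be fixed below. Power sums of the new points are counted with multiplicity. We choose all points of the $X_t$ independently, with a common law on each circle, so that for every $j\ge1$

$$
\mathbb E\,p_j(X_1)=-\theta p_j(Z),\qquad \mathbb E\,p_j(X_{t+1})=-p_j(Y_t). \tag{3.8}
$$

These conditions prescribe the Fourier coefficients of the angular densities. We have

$$
\theta P\le CC_1T^2\sqrt H\mathcal L^2,\qquad \sum_j|p_j(Y_t)|\rho_{t+1}^{-j}\le 2krT^2 .
$$

When $C_0$ is large compared with $C_1$, both quantities are at most $\frac k2\min_t\tilde n_t$. The prescribed densities are then continuous and nonnegative.

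We compute $\mathbb E\Sigma$ from $\log|1-\zeta|=-\mathrm{Re}\sum_j\zeta^j/j$, using $p_{-j}(X_t)=\rho_t^{-2j}\overline{p_j(X_t)}$. There are three kinds of pairs.

* Pairs within $Z\cup X_1$ contribute $\big(\theta-\frac12(1-1/\tilde n_1)\theta^2\big)\nu\mathcal E$.

* Pairs within $Y_t\cup X_{t+1}$ that contain a point of $X_{t+1}$ contribute a nonnegative amount, by the same calculation with $\theta=1$. There are at most $r^2/T$ pairs inside the groups $Y_t$, and each contributes at least $-C\mathcal L$.

* The remaining pairs join $Y_t\cup X_{t+1}$ to the points before $Y_t$. By (3.8), those earlier points have expected power sums $(1-\theta)p_j(Z)$. Also
$$
\big|p_{-j}(Y_t)+\mathbb E\,p_{-j}(X_{t+1})\big|=\Big|\sum_{y\in Y_t}m_yy^{-j}\big(1-|y|^{2j}\rho_{t+1}^{-2j}\big)\Big|\le2k|Y_t|\,\eta j\rho_1^{-j}.
$$
By independence, these pairs contribute at least $-2(1-\theta)kr\eta P$ in total.

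Adding the three contributions,

$$
\frac2\nu\,\mathbb E\Sigma\ge(2\theta-\theta^2)\mathcal E-C(1-\theta)\mathcal L\sqrt H(\sqrt{\mathcal E}+1)-CH\mathcal L/T,
$$

where $C$ does not depend on $C_1$.

If $\theta=1$, the first two terms sum to $\mathcal E$. If $\theta<1$, the first term is at least $C_1\mathcal L\sqrt{H\mathcal E}$, so for large $C_1$ the two terms sum to at least $2\sqrt{H\mathcal E}$. In both cases (3.7) shows that (3.6) holds in expectation. It therefore holds for some choice of the $X_t$. ∎

## 4 The free energy

### 4.1 Cutting

Let $\Lambda$ be large. In this subsection $u\in C^2(\mathbb R)$ satisfies

$$
\Lambda^{-1.001}\le u''\le\Lambda^{-0.999},\qquad|\log u''(x)-\log u''(x')|\le\Lambda^{-0.95}|x-x'| . \tag{4.1}
$$

By (A.1) there is a rotation invariant measure $\varsigma$ on $\mathbb C\setminus\{0\}$ with

$$
\Big|\log\int|z|^{2x}d\varsigma-u(x)\Big|\le\varepsilon:=\Lambda^{-0.4}\qquad(x\in\mathbb R). \tag{4.2}
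$$

**Proposition 7.** *Assume (4.1) and $\Lambda^{0.98}\le n\le\Lambda^2$, and put $n'=\lceil\Lambda^{0.63}\rceil$. There is an integer $n_1\in[n/3,2n/3]$ such that*

$$
\Phi_{[0,n]}\le\Phi_{[0,n_1+n']}+\Phi_{[n_1-n',n]}+C\Lambda^{0.97}+C\varepsilon n .
$$

*Proof.* Put $H=\lceil\Lambda^{1.002}\rceil$. By (2.7),

$$
\sum_j\langle D(j)\rangle\le Cn\Lambda^{1.001}\log\Lambda .
$$

Average (2.4) over $n_1$ in the middle third and apply Markov's inequality. We find an $n_1$ such that, with $N_1=kn_1$, the event

$$
h_\mu(N_1)\le H,\qquad\mu_{N_1}\le\ell n_1+\sqrt H,\qquad\mu_{N_1+1}\ge\ell n_1-\sqrt H \tag{4.3}
$$

has probability at least $1/2$.

Adding an affine function to $u$ changes none of the $\Phi_I$. We may therefore assume that $u(\ell n_1)=u'(\ell n_1)=0$, so that $u\ge0$, and take $\varsigma$ for this $u$.

Let $\tau=\Lambda^{-1/4}$. For $j\le\ell n_1+\sqrt H$ we have $u(j+\sqrt\Lambda)\le u(j)+3\Lambda^{0.002}$. Hence

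$$
\int_{|z|^2>e^\tau}|z|^{2j}d\varsigma\le e^{-\tau\sqrt\Lambda}\int|z|^{2(j+\sqrt\Lambda)}d\varsigma\le e^{-\Lambda^{0.2}}\int|z|^{2j}d\varsigma .
$$

The same bound holds on $|z|^2<e^{-\tau}$ when $j\ge\ell n_1-\sqrt H$.

Put $N_2=N-N_1$. A partition satisfying (4.3) accounts for at least $N_1!N_2!/\prod_jm_j!$ monomials of $\Psi_n^{(h)}$, where $h=h_\mu(N_1)$. They are obtained by permuting its first $N_1$ parts and its last $N_2$ parts separately. Orthogonality of monomials therefore gives

$$
\mathcal Z_n[u]\le\frac{4e^{\varepsilon N}}{N_1!N_2!}\sum_{h\le H}\int|\Psi_n^{(h)}|^2\,d\varsigma^{\otimes N},
$$

where the first $N_1$ variables are restricted to $|z|^2\le e^\tau$ and the others to $|z|^2\ge e^{-\tau}$. By (2.14),

$$
\mathcal Z_n[u]\le4e^{\varepsilon N}\sum_{h\le H}\mathcal J_h\mathcal J_h',\qquad\mathcal J_h=\frac1{N_1!}\int_{|z_i|^2\le e^\tau}\mathcal A_h(Z)\,d\varsigma^{\otimes N_1}. \tag{4.4}
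$$

Here $\mathcal J_h'$ is the same expression in $N_2$ variables, for the image of $|z|^{2M}d\varsigma$ under $z\mapsto1/z$. That measure satisfies (4.2) with $u(M-\cdot)$ in place of $u$.

Apply Proposition 6 to $e^{-\tau/2}Z$, with $T=\lceil\Lambda^{0.04}\rceil$. Its hypothesis holds because $T^3\sqrt H=O(\Lambda^{0.621})$. Each nonzero $[\xi^{\mathbf b}]\Psi_{n_1+n'}$ is homogeneous in $Z$ of degree at least $\kappa_1+\dots+\kappa_{N_1}$, so undoing the scaling costs at most $e^{\tau H}$.

Bound the maximum over $\mathbf b$ by the sum, integrate, and insert the factors $e^{u(b_i)}\ge1$. The result is

$$
\mathcal J_h\le e^{C\Lambda^{0.97}+\varepsilon N}\,\frac{(N_1+kn')!}{N_1!}\,\mathcal Z_{n_1+n'}[u].
$$

The ratio of factorials is $e^{O(n'\log\Lambda)}$. The sum of $u(\kappa_i)$ over $N_1<i\le N_1+kn'$ is at most $Cn'^3\Lambda^{-0.999}\le\Lambda^{0.9}$. Therefore

$$
\log\mathcal J_h\le\sum_{i\le N_1}u(\kappa_i)+\Phi_{[0,n_1+n']}+C\Lambda^{0.97}+\varepsilon N .
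$$

The function $u(M-\cdot)$ has its minimum at $\ell(n-n_1)-\mathcal S$, so the same argument applies to it. Using the reflection symmetry of §2.1, we get

$$
\log\mathcal J_h'\le\sum_{i>N_1}u(\kappa_i)+\Phi_{[n_1-n',n]}+C\Lambda^{0.97}+\varepsilon N .
$$

Substituting both bounds in (4.4) completes the proof. ∎

Now let $n\le\Lambda^2$, and repeatedly cut every interval longer than $\Lambda^{0.98}$. Each cut produces intervals of between $1/3$ and $3/4$ of the previous length, and adds $2n'$ to the total length. There are therefore $O(\log\Lambda)$ generations and $O(n\Lambda^{-0.98})$ cuts. We obtain intervals $I$ covering $[0,n]$ with

$$
|I|\le\Lambda^{0.98},\qquad\sum_I|I|\le n(1+C\Lambda^{-0.35}),\qquad\Phi_{[0,n]}\le\sum_I\Phi_I+Cn\Lambda^{-0.01}. \tag{4.5}
$$

### 4.2 Reduction to the cylinder

A constant sequence $w_j=w>0$ describes a cylinder. Define

$$
f(w)=\max_{1\le n\le\max(1,1/w)}\frac{\Phi_n(w)}{\ell n}.
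$$

This function is non-increasing, and $0\le f(w)\le C\log(2+1/w)$.

For small $w$, apply (4.5) with $\Lambda=1/w$ to the maximising $n$. It yields a length $n_0\le w^{-0.98}$ with $\Phi_{n_0}(w)/\ell n_0\ge f(w)-Cw^{0.01}$. By (2.6) and $\Phi\ge0$, it follows that for every $n$,

$$
\Phi_n(w)\ge\ell nf(w)-Cnw^{0.01}-Cw^{-0.98}\log(1/w). \tag{4.6}
$$

**Lemma 8.** *Suppose $w$ satisfies (1.3), and put $\omega_j=\max_{|i-j|\le M^{0.99}}|f(w_i)-f(w_j)|$. Then for large $M$,*

$$
\Big|\Phi_n(w)-\sum_jf(w_j)\Big|\le\sum_j\omega_j+CM^{1-3\gamma}.
$$

*Proof.* Note that $1-3\gamma=0.9995$, and that all values of $f$ which occur are $O(\log M)$. Any set of $O(M^{0.999})$ indices may therefore be ignored.

For the lower bound, divide $[0,n]$ into intervals of length $\lfloor M^{0.985}\rfloor$ and a remainder, and apply (2.6). Discard the remainder and the intervals within $M^{0.999}$ of either end. On each other interval, replace $w$ by its maximum there and apply (4.6). The errors from (4.6) sum to $O(M^{0.995}\log M)$.

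For the upper bound, let $v(x)=\min(w_j,M^{-0.999})$, where $j\in\{1,\dots,M-1\}$ is nearest to $x$. With $R=M^{0.98}$, define $\tilde u$ by

$$
\log\tilde u''(x)=\frac1{2R}\int_{x-R}^{x+R}\log\min_{|x''-x'|\le2R}v(x'')\,dx' .
$$

Then $\tilde u$ satisfies (4.1) with $\Lambda=M$. Its second differences are at most $w_j$, so $\Phi_n(w)\le\Phi_n[\tilde u]$.

Apply (4.5) to $\tilde u$. For each resulting interval $I=[n_1,n_2]$, let $w_I$ be the minimum of $\tilde u''$ on $[\ell n_1,\ell n_2]$. Since $|I|\le1/w_I$, we have $\Phi_I[\tilde u]\le\ell|I|f(w_I)$.

If $j\in[\ell n_1,\ell n_2)$ and $d_j\ge2KM^{0.999}$, then $w_I\ge\min_{|i-j|\le M^{0.99}}w_i$. Hence $f(w_I)\le f(w_j)+\omega_j$. The other indices, together with those counted more than once, number $O(M^{0.999})$. ∎

### 4.3 The sphere determines the cylinder

We now use (2.9) to show that, for some real $b$,

$$
f(w)=b-a\log w+O(w^\gamma)\qquad(w\to0). \tag{4.7}
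$$

Let $w$ be the sphere sequence (2.8). Put $\delta=M^{-\gamma}$ and $\mathcal W=\{j:|j-M/2|\le\delta M\}$. For $j\in\mathcal W$,

$$
w_j=\frac4M\big(1+O(\delta^2)\big),\qquad\langle D(j)\rangle=\frac{aM}4\big(1+O(\delta^2)\big).
$$

Define $t_M$ by $e^{t_M}=\max_{\mathcal W}w_j$. For $|t-t_M|\le3\delta$, let $w'$ equal $e^t$ on $\mathcal W$ and $w$ elsewhere. By (2.5),

$$
\Phi_n(w')-\Phi_n(w)\ge-|\mathcal W|\big(a(t-t_M)+C\delta^2\big).
$$

Both $w$ and $w'$ consist of a bounded number of monotone pieces, so for each of them $\sum_j\omega_j=O(M^{0.99}\log M)$. Lemma 8 and the monotonicity of $f$ give

$$
\Phi_n(w')-\Phi_n(w)\le|\mathcal W|\big(f(e^t)-f(e^{t_M})\big)+C\delta^3M .
$$

Thus the function $\mathcal R(t)=f(e^t)+at$ satisfies $\mathcal R(t)\ge\mathcal R(t_M)-C\delta^2$.

Take two spheres with $M\le M'\le(1+\delta)M$, and apply this inequality in both directions. It gives $|\mathcal R(t_M)-\mathcal R(t_{M'})|\le C\delta^2$. Any $M'\in[M,2M]$ of the form $\ell n-\mathcal S$ is reached in $O(1/\delta)$ such steps. Summing over dyadic ranges, we find that $\mathcal R(t_M)=b+O(M^{-\gamma})$ for some real $b$.

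Every sufficiently negative $t$ lies between two values $t_M$ at distance $O(\delta)$ from it, with $M\asymp e^{-t}$. Monotonicity of $f$ now gives (4.7).

*Proof of Theorem 1.* By (1.3), $\sum_jw_j^\gamma=O(M^{1-\gamma})$. By (1.4) and (4.7),

$$
\omega_j\le C\big(M^{0.99}/d_j+d_j^{-\gamma}\big)\qquad\text{when }d_j\ge2M^{0.99}.
$$

For the other indices $\omega_j=O(\log M)$. Hence $\sum_j\omega_j=O(M^{1-\gamma})$. Substituting (4.7) in Lemma 8 proves the theorem. ∎

### 4.4 The plane and the sphere

The $k$ numbers $\kappa_i+1$ lying in $[\ell n_1,\ell(n_1+1)]$ have mean $\ell(n_1+\frac12)-(\mathcal S/2-1)$. Taylor's formula on each of these intervals gives, for $F\in C^2[0,B]$,

$$
\sum_iF(\kappa_i+1)=\nu\int_0^BF-\nu\Big(\frac{\mathcal S}2-1\Big)\big(F(B)-F(0)\big)+O\Big(\int_0^B|F''|\Big). \tag{4.8}
$$

*Proof of Theorem 2.* Write $Q(z)=W(s)$ with $s=\log|z|^2$. Put

$$
y=W'(s),\qquad W^*(y)=ys-W(s),\qquad\lambda=BW''(s).
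$$

For $y\le1$, $y$ is the $\varrho$-mass inside the radius $|z|$, and $\lambda=(\pi/\nu)N\varrho\,e^s$.

By the Appendix, $u$ is regular and satisfies (A.2). Apply (4.8) to $F(x)=BW^*(x/B)$. On the first interval $F''$ is singular, but $F$ varies there by only $O(\log N)$, so that interval can be treated separately. Theorem 1 gives

$$
\log\mathcal Z_n=\nu B^2\int_0^1W^*dy+\Big(\frac{\mathcal S}2-1\Big)N\int_0^1(\log\lambda-s)\,dy+N\Big(\frac b\nu+\log\big(\pi\sqrt{2\pi}\big)\Big)+O(N^{1-\gamma}).
$$

Here we used $W^*(1)-W^*(0)=\int_0^1s\,dy$ and $aB-N/2=(\mathcal S/2-1)N$.

Newton's theorem gives $\iint\log|z-z'|\,\varrho\varrho=\int_0^1ys\,dy$, so $\int_0^1W^*dy=-\mathcal I$. This proves the first formula, with

$$
b_1=\frac b\nu+\log\big(\pi\sqrt{2\pi}\big)+\Big(\frac{\mathcal S}2-1\Big)\log\frac\pi\nu .
$$

For the sphere take $W=\log(1+e^s)$, with $M+2$ in place of $B$. Then $W^*=y\log y+(1-y)\log(1-y)$ and $\lambda=(M+2)y(1-y)$. Treating both end intervals separately, the first two terms above become

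$$
-\frac\nu2(M+2)^2+\Big(\frac{\mathcal S}2-1\Big)N(\log B-2)+O(\log N)=-\frac{N^2}{2\nu}+\Big(\frac{\mathcal S}2-1\Big)N\log B+O(\log N).
$$

This is the second formula. ∎

## 5 Linear statistics

### 5.1 The random partition

*Proof of Theorem 3.* Let $v_j$ be the second difference of $MF(\cdot/M)$ at $j$. Then $v_j=F''(j/M)/M+O(M^{-2})$, and (2.3) gives $MX_F=\sum_jv_jD_\mu(j)$.

By (1.3), $v_j/w_j$ is bounded. Moreover

$$
|v_i/w_i-v_j/w_j|\le C(|i-j|+1)/M+C|\log(w_i/w_j)| .
$$

So for small $|t|$ the sequence $w+tv$ is regular, with a larger constant. Theorem 1 gives

$$
\log\big\langle e^{-tMX_F}\big\rangle=\Phi_n(w+tv)-\Phi_n(w)=-a\sum_j\log\Big(1+\frac{tv_j}{w_j}\Big)+O(N^{1-\gamma}).
$$

The right side equals $-tMx_F+O(Nt^2+N^{1-\gamma})$. Taking $t=\pm N^{1-\gamma/2}/M$ proves the exponential bound. The $L^2$ bound follows by Markov's inequality. ∎

Thus $D_\mu(j)$, after smoothing in $j$, concentrates at $a/w_j$. On a cylinder of circumference $L_y\asymp\sqrt N$ magnetic lengths we have $w=2(2\pi/L_y)^2$, and this value is $\frac a2(L_y/2\pi)^2$. This is the guiding-centre dipole that Park and Haldane [PH14] relate to the Hall viscosity. Our statement concerns the model states only; for physical edges see [PVPS26].

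### 5.2 The soft disk

*Proof of Theorem 4(i).* We follow the mechanism proposed in [TF12, §5.2]. Integrating over the angles shows that the set of squared moduli can be sampled in two steps. First choose $\mu$. Then take independent gamma variables of shapes $\mu_i+1$ and rate $B$.

The $i$th variable has mean $y_i=(\mu_i+1)/B\le1$ and variance $y_i/B$. Its third and fourth central moments are $O(B^{-2})$. By Taylor's formula, the conditional characteristic function of $\sum_iG(|z_i|^2)$ is

$$
\exp\Big(\mathrm it\sum_i\Big[G(y_i)+\frac{y_iG''(y_i)}{2B}\Big]-\frac{t^2}{2B}\sum_iy_iG'(y_i)^2+O(N^{-1})\Big). \tag{5.1}
$$

The same sums give the conditional mean and variance, up to $O(N^{-1})$.

Here $w_j=\log(1+1/j)$. Apply Theorem 3 to $F(x)=G((Mx+1)/B)$, and use (4.8). We obtain, in $L^2$,

$$
\sum_iG(y_i)-N\int_0^1G\ \longrightarrow\ \nu\Big(1-\frac{\mathcal S}2\Big)\big(G(1)-G(0)\big)-a\int_0^1yG''dy .
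$$

In the same way, $B^{-1}\sum_iy_iG''(y_i)\to\nu\int_0^1yG''dy$ and $B^{-1}\sum_iy_iG'(y_i)^2\to\nu\int_0^1yG'^2dy$.

Now $\nu/2-a=\nu(1-\mathcal S/2)$ and $\int_0^1yG''dy=G'(1)-G(1)+G(0)$. So the centred conditional mean tends to $\nu(1-\mathcal S/2)G'(1)$. Averaging (5.1) over $\mu$ gives the limit law. The $L^2$ convergence gives the limits of the mean and the variance. ∎

### 5.3 The sphere

*Proof of Theorem 4(ii).* Let $\mathcal H$ be the space of polynomials of degree at most $M$, with the sphere inner product. Let $\hat\Psi\in\mathcal H^{\otimes N}$ be $\Psi_n$ normalised. Let $T_g$ be multiplication by $g$ followed by projection onto $\mathcal H$, and let $\mathbf T_g$ be its sum over the $N$ particles.

We first show that for every smooth $g$,

$$
\|(\mathbf T_g-N\bar g)\hat\Psi\|\to0 . \tag{5.2}
$$

Suppose $g=G(y)$, where $y=|z|^2/(1+|z|^2)$ and $G$ is a real polynomial. Then $z^j$ is an eigenvector of $T_g$. Its eigenvalue $t_j$ is the mean of $G$ under the beta law with parameters $(j+1,M-j+1)$. The square of the norm in (5.2) is $\mathrm{Var}\sum_it_{\mu_i}$.

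As a function of $j/M$, $t_j$ is a polynomial of fixed degree with bounded coefficients. So this variance tends to zero by Theorem 3.

We also need a bound uniform in $G$. We have $t_j=G\big(\frac{j+1}{M+2}\big)+O(\|G''\|_\infty/M)$, with an absolute constant. By (2.3) and $D_\mu\ge0$, the sum $\sum_it_{\mu_i}$ differs from a constant by at most $C\|G''\|_\infty(1+X_{x^2})$. Its variance is therefore at most $C\|G''\|_\infty^2$, with $C$ independent of $G$ and $N$. For the zonal harmonic $Y_{l0}$ this bound is polynomial in $l$.

The map $g\mapsto\mathbf T_g\hat\Psi$ commutes with rotations. By Schur's lemma, for $g=\sum g_{lm}Y_{lm}$,

$$
\|(\mathbf T_g-N\bar g)\hat\Psi\|^2=\sum_{l\ge1}\sum_m|g_{lm}|^2\,\|\mathbf T_{Y_{l0}}\hat\Psi\|^2 .
$$

Dominated convergence now gives (5.2).

We use the product formula of Berezin–Toeplitz quantisation [Sc10]. For smooth $g_1,g_2$ on the sphere it states that, in operator norm,

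$$
T_{g_1}T_{g_2}=T_{g_1g_2}-\frac1MT_{(1+|z|^2)^2\partial g_1\bar\partial g_2}+O(M^{-2}). \tag{5.3}
$$

By the uniform boundedness principle, for fixed $g_1$ the error is uniform over $g_2$ in bounded subsets of $C^\infty$.

We may assume $\bar g=0$. Put $\mathcal D=(1+|z|^2)^2|\partial g|^2=|\nabla g|^2$ and $A_t=T_{\exp(\mathrm itg)}$. Then $\|A_t\|\le1$, and (5.3) gives

$$
\frac{dA_t}{dt}=\Big(\mathrm iT_g-\frac tMT_{\mathcal D}\Big)A_t+O(M^{-2}).
$$

The characteristic function of $\sum_ig(x_i)$ is $\chi(t)=\langle\hat\Psi,A_t^{\otimes N}\hat\Psi\rangle$. Apply (5.2) to $g$ and to $\mathcal D$. Locally uniformly in $t$,

$$
\chi'(t)=\Big\langle\hat\Psi,\Big(\mathrm i\mathbf T_g-\frac tM\mathbf T_{\mathcal D}\Big)A_t^{\otimes N}\hat\Psi\Big\rangle+O(N^{-1})=-t\nu\bar{\mathcal D}\,\chi(t)+o(1).
$$

Hence $\chi(t)\to\exp(-\nu\bar{\mathcal D}t^2/2)$.

The mean is exactly zero. The variance equals $\|\mathbf T_g\hat\Psi\|^2$ plus the expectation of the sum of $T_{g^2}-T_g^2$ over the particles. By (5.2) and (5.3) it tends to $\nu\bar{\mathcal D}$. ∎

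## 6 Conclusion

In rotationally symmetric geometries, every Moore–Read and Read–Rezayi ground state has the thermodynamics of a one-component plasma up to and including order $N$. The two roles of the coupling $\Gamma$ separate: $2/\Gamma$ becomes the filling fraction $\nu$, while the factor $1-\Gamma/4$ becomes $1-\mathcal S/2$. The random partition is rigid, so the Gaussian fluctuations of a radial statistic come entirely from the radial spread of the orbitals, as proposed in [TF12].

We have not evaluated the constant $b$. Non-radial potentials, non-radial statistics in the disk, quasi-hole states, and the fourth and sixth moments of the pair correlation are not treated. The proof uses positivity of the inner product on edge states, so it does not extend as it stands to non-unitary Jack states such as the Gaffnian.

## Appendix

**A measure with prescribed moments.** Let $u$ satisfy (4.1). Let $\varsigma$ be the rotation invariant measure obtained by placing mass $e^{u(t)-tu'(t)}\sqrt{u''(t)/2\pi}\,dt$ on the circle $\log|z|^2=u'(t)$. Then

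$$
e^{-u(x)}\int|z|^{2x}d\varsigma=\int_{\mathbb R}e^{-[u(x)-u(t)-(x-t)u'(t)]}\sqrt{\frac{u''(t)}{2\pi}}\,dt=1+O(\Lambda^{-0.44}). \tag{A.1}
$$

To see this, split the integral at $|t-x|=\Lambda^{0.51}$. In the inner range $u''(t)=u''(x)(1+O(\Lambda^{-0.44}))$, and the bracket equals $\frac12u''(x)(x-t)^2$ with the same relative error. In the outer range the bracket is at least $\frac12\Lambda^{-1.001}(x-t)^2$, so that range contributes less than any power of $1/\Lambda$.

**Radial potentials.** In the notation of §4.4,

$$
e^{u(x)}=\pi\int_{\mathbb R} e^{(x+1)s-BW(s)}ds,\qquad0\le x\le M .
$$

The exponent is concave. Its maximum is at the point $s_x$ where $W'(s_x)=y=(x+1)/B$. On each half-line $s\le s_0$ we have $W''\asymp W'\asymp e^s$ and $|W'''|\le CW''$. Therefore $\lambda=BW''(s_x)\asymp x+1$ and $|d\log\lambda/dx|\le C/\lambda$.

Put $s=s_x+t/\sqrt\lambda$. The exponent minus its maximum equals $-t^2/2+O(|t|^3/\sqrt\lambda)$ for $|t|\le\sqrt\lambda$. By concavity it is at most $-c\min(t^2,|t|)$ for all $t$. The integrals of $1$, $t$ and $t^2$ therefore have their Gaussian values up to $O(\lambda^{-1/2})$. The total mass and the variance of $t$ are also bounded above and below, uniformly in $x$.

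Since $u''(x)$ is the variance of $s$, we obtain

$$
u(x)=BW^*(y)+\log\big(\pi\sqrt{2\pi/\lambda}\big)+O(\lambda^{-1/2}),\qquad\log u''(x)=-\log\lambda+O(\lambda^{-1/2}). \tag{A.2}
$$

The second difference $w_j$ is an average of $u''$ over $[j-1,j+1]$. So the second estimate also holds for $w_j$, and (1.3) and (1.4) follow.

For the sphere, $|W'''|\le W''$ on the whole line. The same argument applies, with $M+2$ in place of $B$ and $\lambda\asymp1+\min(x,M-x)$.
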